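# Optimal Time Scales for Metropolis Algorithms with Narrow Target Components: Beyond the Diffusion Limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the stationary Gaussian random walk Metropolis algorithm on targets in which a fixed number $b$ of components have width $1/\theta\to0$ and are independent of the others, which have a smooth product density. Bédard showed that steps of order $1/\theta$ move a component of unit width on the time scale $\theta^2$, and found the tuning problem ill-posed when the narrow components dominate. We prove that no deterministic step size moves this component in $O(\theta^{2b/(b+2)})$ iterations, and that the exponent is sharp among product targets. If the narrow components have regular power tails of index $\rho<\min(b,2)$ and are sufficiently narrow relative to the rest, the optimal time scale is $\theta^{2b/(b+2-\rho)}$. The diffusion limit fails at the step sizes attaining it: the limit is not Markov, but is a Langevin diffusion run by the inverse of an explicit subordinator. Shortening a vanishing fraction of the steps restores the diffusion limit, and can be polynomially faster than every deterministic step size.

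## 1 Introduction

A random walk Metropolis (RWM) algorithm with a homogeneous proposal uses one step size $\sigma$ in all directions. This paper asks how fast such an algorithm can be made when a few target components are much narrower than the rest.

For targets with *iid* components, Roberts, Gelman and Gilks [15] obtained a Langevin limit and derived the 0.234 rule by maximizing its speed. Bédard [1] allowed $b$ components to have a small width $1/\theta$. With $\sigma=\ell/\theta$ and $\ell$ fixed, she showed that a component of unit width has a Langevin limit on the time scale $\theta^2$. When the narrow components alone decide acceptance (her Theorem 3), the speed may be unbounded in $\ell$. She concluded that the problem is then ill-posed, took $1/\theta$ to be the only order of step with a nondegenerate limit, and turned to inhomogeneous proposals.

The closest later work is that of Beskos, Roberts, Thiery and Pillai [3] on ridged densities in fixed dimension. They compare steps of order $1/\theta$, which give a diffusion, with steps of order 1, which give a Markov jump process on the time scale $\theta^b$. They find that long steps win for $b=1$ and short steps for $b\ge3$. Their diffusion theorem assumes finite second moments. Livingstone and Zanella [13] study spectral gaps when one component narrows, and Kamatani [10] gives optimal rates for heavy-tailed targets in high dimension. Benefits of heavy-tailed proposals and of random step sizes are established in [9] and [7].

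We optimize over all orders of $\sigma$. The time scale $\theta^2$ of [1] can never be reduced to $\theta^{2b/(b+2)}$, but for every $b$ there are targets in the class of [1] that come arbitrarily close to this exponent. Their optimal step lies strictly between the two orders compared in [3]. It is located where the diffusion approximation breaks down, so it cannot be found by maximizing a speed measure. We identify the limit at this point and optimize it. Inverse subordinators are familiar from trap models ([2], [6]). Here they arise for a smooth target with no random environment, as a consequence of optimal tuning.

Sections 2 and 3 describe the target and the algorithm. The main results are in Section 4, and are applied to Student targets in Section 5. Section 6 treats random step sizes. The theorems are proved in Section 7 from the lemmas of Sections 8 to 10, and Section 11 discusses their scope.

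## 2 The Target Distribution

Fix $b\ge1$ and consider the density

$$
\pi_d(x)=\theta^b\,p(\theta x_1,\dots,\theta x_b)\prod_{j=b+1}^d\theta_jf(\theta_jx_j). \tag{1}
$$

Here $\theta=\theta(d)\to\infty$, and the $\theta_j=\theta_j(d)$ are arbitrary positive numbers with $\theta_{b+1}=1$. The component of interest is $x_{b+1}$. We write

$$\Sigma=\sum_{j=b+1}^d\theta_j^2\ge1 .$$

The probability density $p$ on $\mathbf R^b$ is positive, bounded and continuous. The probability density $f=e^g$ is positive and $C^2$, with $g'$ Lipschitz and $\mathcal I=\int (g')^2f<\infty$. In Theorem 3 of [1], $p$ is a product of rescaled copies of $f$, $\theta$ is a power of $d$, and $\Sigma=o(\theta^2)$.

Theorem 1 needs nothing more. The other results use one of the two tail conditions below. **Each includes the requirement that all level sets of $p$ be Lebesgue-null.** Let $\phi$ be the standard normal density on $\mathbf R^b$.

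**(L)** We have $\int\sqrt p<\infty$. In this case we set $\rho=b$.

**(H)** There are $\rho\in(0,b)$, an open cone $O\subset\mathbf R^b$ with null complement, and a positive continuous function $p_\infty$ on $O$ with the following properties. The functions $p_R(u)=R^{b+\rho}p(Ru)$ converge to $p_\infty$ uniformly on compact subsets of $O$ as $R\to\infty$. Moreover, $p_R\le Cp_\infty$ on $O$ for $R\ge1$, and

$$\iint\sqrt{p_\infty(u)p_\infty(v)}\,\phi(u-v)\,du\,dv<\infty .$$

Normal densities satisfy (L). Examples of (H) appear in Section 5.

## 3 Algorithm and Proposal Scaling

From $x$, the algorithm proposes $x'\sim N(x,\sigma^2I_d)$ and accepts with probability $1\wedge\pi_d(x')/\pi_d(x)$. The chain $X(0),X(1),\dots$ always starts from $\pi_d$. We denote its kernel by $P$ and put $z(k)=X_{b+1}(k)$. Both $\sigma$ and $\ell=\sigma\theta$ may depend on $d$, and limits are taken as $d\to\infty$ unless stated otherwise.

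Given $n=n(d)$, we say that the component is *frozen up to time $n$* if

$$\max_{k\le n}|z(k)-z(0)|\to0\quad\text{in probability.}$$

It *decorrelates by time $n$* if $(z(0),z([n]))$ converges in law to $f\otimes f$. A sequence $t(d)$ is the *optimal time scale* of a class of algorithms if two things hold:

- whenever $n/t\to0$, the component is frozen up to time $n$ under every algorithm of the class;
- whenever $n/t\to\infty$, it decorrelates by time $n$ under some algorithm of the class.

Let $q_\ell(u)=\ell^{-b}\phi(u/\ell)$. The acceptance rate of the narrow components taken alone is

$$a(\ell)=\iint\big(p(u)\wedge p(v)\big)\,q_\ell(u-v)\,du\,dv .$$

Lemma 8 shows that $a(\ell)\sim a_\infty\ell^{-\rho}$ as $\ell\to\infty$, where

$$
a_\infty=\begin{cases}\phi(0)\iint p(u)\wedge p(v)\,du\,dv&\text{under (L)},\\[2pt] \iint\big(p_\infty(u)\wedge p_\infty(v)\big)\phi(u-v)\,du\,dv&\text{under (H)}.\end{cases}
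$$

Two time scales compete:

$$
N=\frac1{\sigma^2a(\ell)},\qquad T=\frac{\ell^b}{\phi(0)}. \tag{2}
$$

The first is the time predicted by the speed measure. For large $\ell$, the second is the order of the wait for one accepted move from a typical state. Under (H), $T$ is much larger than $1/a(\ell)$, because most accepted moves occur during rare visits of the narrow components to their tails.

## 4 Optimal Scaling Results

We begin with a lower bound that needs no tail condition.

**Theorem 1.** *For every target (1) and every sequence $\sigma(d)>0$, the component is frozen up to any time $n=O(\theta^{2b/(b+2)})$.*

Let $Z$ be the stationary Langevin diffusion

$$dZ=dW+\tfrac12g'(Z)\,dt,\qquad Z(0)\sim f,$$

where $W$ is a Brownian motion.

Under (H) we also need a random clock. Let $p^*$ be the quantile function of $p(U)$, where $U\sim p$. For $0<y\le1$ and $\beta>0$, define

$$
r(y)=\int\Big(1\wedge\frac{p(v)}{p^*(y)}\Big)dv,\qquad
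\frac1{\psi(\beta)}=\frac1\beta+\int_0^1\frac{dy}{y^2(\beta+r(y))},\qquad
\bar\tau=\int_0^1\frac{dy}{y^2r(y)}. \tag{3}
$$

By Lemma 12, $\bar\tau$ is finite, and there is a strictly increasing subordinator $S$, started from an independent random point $S(0)>0$, such that

$$\mathrm E\,e^{-\beta S(x)}=\frac{\psi(\beta)}\beta\,e^{-x\psi(\beta)},\qquad x\ge0 .$$

We take $S$ independent of $Z$. Its inverse $\Lambda(t)=\inf\{x\ge0:S(x)>t\}$ is continuous. The symbol $\Rightarrow$ stands for weak convergence in the Skorokhod topology.

**Theorem 2.** *Assume (L) or (H), $\ell\to\infty$ and $\sigma^2\Sigma\to0$.*

*(i) If $T/N\to0$, which is automatic under (L), then*

$$\{z([Nt]),\,t\ge0\}\Rightarrow\{Z(t),\,t\ge0\}.$$

*(ii) If $T/N\to c\in(0,\infty)$, then*

$$\{z([Tt]),\,t\ge0\}\Rightarrow\{Z(c\Lambda(t)),\,t\ge0\},$$

*and the limit is not a Markov process.*

*In both cases the component decorrelates by any time $n$ with $n/N\to\infty$.*

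Under either tail condition, the speed $\ell^2a(\ell)$ is unbounded exactly when $\rho<2$. For heavy tails and sufficiently narrow components, the next result says how far $\ell$ should then be increased.

**Theorem 3.** *Assume (H) with $\rho<2$. Put*

$$\ell_*=\theta^{2/(b+2-\rho)},\qquad t_*=\ell_*^{\,b}=\theta^{2b/(b+2-\rho)},$$

*and suppose that $\Sigma=o(\theta^2/\ell_*^2)$. Then $t_*$ is the optimal time scale over all deterministic sequences $\sigma(d)$. Moreover:*

*(i) If $\ell/\ell_*$ tends to $0$ or to $\infty$, the component is frozen up to any time $n=O(t_*)$.*

*(ii) If $\ell/\ell_*\to s\in(0,\infty)$, then Theorem 2(ii) applies with $c=a_\infty s^{b+2-\rho}/\phi(0)$.*

Thus no step size gives a nondegenerate diffusion limit on the optimal time scale. The constant $s$ can nevertheless be optimized.

**Corollary 4.** *In the setting of Theorem 3(ii), let $Y$ be the limit of $z([t_*\,\cdot\,])$. Let $h$ have mean $0$ and variance $1$ under $f$, with $\tau_h=\int_0^\infty\mathrm E[h(Z(0))h(Z(t))]\,dt<\infty$. Then*

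$$
\int_0^\infty\mathrm E[h(Y(0))h(Y(t))]\,dt=\frac{\tau_h}{a_\infty}\,s^{\rho-2}+\frac{\bar\tau}{\phi(0)}\,s^b . \tag{4}
$$

*The unique minimizer is given by*

$$\hat s^{\,b+2-\rho}=\frac{(2-\rho)\,\phi(0)\,\tau_h}{b\,a_\infty\,\bar\tau}.$$

The speed measure accounts for the first term of (4) only. At the optimum, the second term makes up the fraction $(2-\rho)/(b+2-\rho)$ of the total. The optimal constant depends on $h$, whereas for a Langevin limit it does not.

## 5 Student Case

Let $f(x)\propto(1+x^2)^{-(1+\nu)/2}$ with $0<\nu<1$, and let $p=f^{\otimes b}$. The functions $g'$ and $g''$ are bounded, so all the regularity conditions of [1] hold.

Condition (H) holds with $\rho=b\nu$ and $p_\infty(u)\propto\prod_j|u_j|^{-1-\nu}$, where $O$ is the complement of the coordinate hyperplanes. Indeed, the double integral in (H) factorizes, and each factor is finite because $|x|^{-(1+\nu)/2}\in L^1+L^2$.

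**Corollary 5.** *The exponent in Theorem 1 is sharp within the product model of [1]. Precisely, let $\theta^2=d^\lambda$ with $\lambda>1+2/b$, let all $\theta_j=1$, and fix $\eta>0$. For the product target above with $\nu$ small enough, some step size makes the component decorrelate by time $\theta^{2b/(b+2)+\eta}$.*

*Proof.* The condition on $\Sigma$ in Theorem 3 reads $(\lambda-1)(b-\rho)>2$, which holds for small $\nu$. Also $2b/(b+2-b\nu)\to2b/(b+2)$ as $\nu\to0$. □

Dependent narrow components show the same behavior with less extreme tails. The multivariate Student density $p(u)\propto(1+|u|^2)^{-(b+\nu)/2}$ satisfies (H) with $\rho=\nu$ whenever $0<\nu<b$, since $|u|^{-(b+\nu)/2}\in L^1+L^2$. Theorem 3 therefore covers multivariate Cauchy densities in every dimension $b\ge2$.

In this family $r(y)\asymp y^{-b/\nu}$, so (3) gives $\psi(\beta)\asymp\beta^{1-\nu/b}$ for large $\beta$. This is the growth of a stable exponent of index $1-\nu/b$.

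## 6 Random Proposal Scalings

Suppose now that the step size is drawn afresh at each iteration, independently of the state. The proposal remains homogeneous. The expected squared jump is linear in the law of the step size, so by that criterion randomization never helps. It can, however, remove the obstruction caused by $T$.

**Theorem 6.** *Assume (L) or (H) with $\rho<2$, and let $\ell\to\infty$ and $\sigma^2\Sigma\to0$. Let $\kappa\to0$ with $\kappa/\sigma^2\to\infty$. At each iteration, use the step size $\sigma$ with probability $1-\kappa$, and the step size $2^{-i}\sigma$ with probability $\kappa/(i(i+1))$ for $i\ge1$. With $N$ as in (2), and whatever the behavior of $T/N$,*

$$\{z([Nt]),\,t\ge0\}\Rightarrow\{Z(t),\,t\ge0\}.$$

*The component decorrelates by any time $n$ with $n/N\to\infty$.*

For targets with two widths, this determines the optimal time scale of both classes.

**Theorem 7.** *Assume (L) or (H). Let $\theta^2=d^\lambda$ with $\lambda>1$, let all $\theta_j=1$, and put $\bar\rho=\rho\wedge2$. The optimal time scales over all random and all deterministic step sizes are, respectively,*

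$$t_{\rm rand}=d^{\,1+\bar\rho(\lambda-1)/2},\qquad t_{\rm det}=\max\big\{t_{\rm rand},\ d^{\,\lambda b/(b+2-\bar\rho)}\big\}.$$

The time scale $d^\lambda$ of [1] is thus optimal exactly when $\rho\ge2$. For the normal target with variances $(d^{-2},1,\dots,1)$ considered in [1], the optimal time scale is $d^{3/2}$, in line with the advantage of long steps found in [3] for $b=1$.

The two classes differ by a power of $d$ exactly when $\rho<2$ and $(\lambda-1)(b-\rho)>2$. The Student product with $b=5$, $\nu=1/5$ and $\lambda=2$ is an example.

| Step size | Time scale |
|---|---|
| $\sigma\asymp d^{-1}$, as in [1] | $d^2$ |
| $\sigma\asymp d^{-2/3}$, the best deterministic order | $d^{5/3}$ |
| $\sigma\asymp d^{-1/2}$, the usual order for the wide components | at least $d^{5/2}$ |
| optimized random step size | $d^{3/2}$ |

## 7 Proofs of the Theorems

We use standardized coordinates $u=\theta(x_1,\dots,x_b)$ and $w=(\theta_jx_j)_{j>b}$. They are independent, with densities $p$ and $\mu=f^{\otimes(d-b)}$, and $z$ is the first coordinate of $w$. The proposal is $(v,w')$, with $z'=z+\sigma\xi$ and $\xi\sim N(0,1)$.

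The log acceptance ratio is $A+\Delta+B$, where

$$A=\log\frac{p(v)}{p(u)},\qquad \Delta=g(z')-g(z),$$

and $B$ comes from the other coordinates. The variables $(u,v)$, $(z,\xi)$ and $B$ are independent. We write

$$m(t)=1\wedge e^t,\qquad m_-(t)=e^t\mathbf 1_{t<0},\qquad a=a(\ell)=\mathrm E\,m(A),\qquad\varepsilon=\sigma\sqrt\Sigma\ge\sigma,$$

$$\omega_1(u)=\frac{\mathrm E[m(A)\mid u]}a,\qquad\omega_2(u)=\frac{2\,\mathrm E[m_-(A)\mid u]}a,\qquad\mathcal Lh=\tfrac12(h''+g'h').$$

Norms and inner products of functions of the state refer to the stationary law. The Dirichlet form is

$$\mathcal D(F)=\tfrac12\mathrm E\big[(F(X(1))-F(X(0)))^2\big].$$

Constants $C$ do not depend on $d$.

The operator $P$ is positive semidefinite. Its rejection part is multiplication by a nonnegative function, and its acceptance part is given by the product of the positive semidefinite kernel $\pi_d(x)\wedge\pi_d(x')$ with a Gaussian kernel.

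We measure errors in generators as follows. Given a time scale $n$ and a sequence $V=V_d$ of bounded functions, let $[V]_n$ be the infimum of those $\delta>0$ such that, for every $\eta>0$ and all large $d$,

$$
|\langle V,F\rangle|\le\eta\|F\|_\infty+\delta\sqrt{n\mathcal D(F)}\qquad\text{for all bounded }F. \tag{5}
$$

This quantity satisfies the triangle inequality, and vanishes if $\|V\|_1\to0$. The second term in (5) corresponds to the $H^{-1}$ norm of Kipnis and Varadhan [11].

### 7.1 Restrictions on the Proposal Scaling

Given $u$ and all the proposal increments, $e^{\Delta+B}$ has mean 1. Jensen's inequality therefore gives

$$
\mathrm E(z(1)-z(0))^2\le\sigma^2a=\frac1N,\qquad\mathrm E(z(1)-z(0))^4\le\frac{3\sigma^2}N. \tag{6}
$$

By Proposition 13(a) in the Appendix, $\mathrm E\max_{k\le n}|z(k)-z(0)|^2\le Cn/N$.

Next, $q_\ell\le1/T$. The acceptance probability from $(u,w)$ is thus at most

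$$\mathrm E[e^{A+\Delta+B}\mid u,w]\le\frac{\mathrm E[e^{\Delta+B}\mid w]}{T\,p(u)} .$$

Until its first acceptance the chain stays at $X(0)$. Applying Jensen's inequality in $w$, the probability of an acceptance in the first $n$ steps is at most $\mathrm E[1\wedge n/(Tp(u))]$. This tends to 0 if $n/T\to0$. Combining the two bounds,

$$
n=o(N\vee T)\quad\Longrightarrow\quad\text{the component is frozen up to time }n. \tag{7}
$$

### 7.2 Proof of Theorem 1

By passing to subsequences, we may assume that $\ell$ is bounded or tends to infinity. In the first case $N\ge\theta^2/C$, and (7) applies.

In the second case $a(\ell)\le\mathrm E[1\wedge1/(Tp(u))]\to0$. Since

$$N\vee T\ge N^{b/(b+2)}T^{2/(b+2)}=\phi(0)^{-2/(b+2)}\,a(\ell)^{-b/(b+2)}\,\theta^{2b/(b+2)},$$

(7) applies again. □

### 7.3 Proof of Theorem 2

**Step 1: an approximating process.** For $0<\alpha\le1$, let

$$\Omega_\alpha=\{u:p(u)\le p^*(\alpha)\},\qquad e_\alpha=\alpha^{-1}\mathbf 1_{\Omega_\alpha}.$$

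The set $\Omega_\alpha$ has $p$-probability $\alpha$, and its complement has Lebesgue measure at most $1/p^*(\alpha)$. Consider the Metropolis generator with a flat proposal,

$$J\varphi(u)=\int(\varphi(v)-\varphi(u))\Big(1\wedge\frac{p(v)}{p(u)}\Big)dv .$$

From any $u\in\Omega_\alpha$, the rate of jumping to $dv$ outside $\Omega_\alpha$ is $dv$. We may therefore collapse $\Omega_\alpha$ to a single state $*$. This gives a reversible jump process $U_\alpha$ with rates bounded by $1/p^*(\alpha)$. Take it stationary and independent of $Z$, and put

$$\Lambda_\alpha(t)=\int_0^te_\alpha(U_\alpha(t'))\,dt'.$$

Let $\mathbb H_\alpha$ be the space of functions in $L^2(p\otimes f)$ that do not depend on $u$ within $\Omega_\alpha$. It is a subspace of $L^2(\pi_d)$ for every $d$. On it, the stationary Markov process $(U_\alpha(t),Z(c\Lambda_\alpha(t)))$ has the self-adjoint, nonpositive generator

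$$G_\alpha=J+c\,e_\alpha\mathcal L .$$

A core consists of the finite sums

$$
\Phi(u,z)=h(z)+\sum_i\varphi_i(u)h_i(z), \tag{8}
$$

where $h,h_i\in C_c^\infty$ and the $\varphi_i$ are bounded and vanish on $\Omega_\alpha$. Indeed, $J$ is bounded on $\mathbb H_\alpha$. Also, for a diffusion with constant volatility and Lipschitz drift, $C_c^\infty$ is a core in $C_0(\mathbf R)$ ([5], Chapter 8, Theorem 2.1), and hence here in $L^2(f)$.

**Step 2: comparison of generators.** In case (ii), take $n=T$, any $\alpha\in(0,1)$, and $\delta=\delta(\alpha)$ from Lemma 11(a). In case (i), take $n=N$, $\alpha=c=1$ and $\delta=0$, so that $G_\alpha=\mathcal L$ and $\Lambda_\alpha(t)=t$. Put $G^{(d)}=n(P-I)$.

By Lemma 9, up to a term tending to 0 in $L^1$,

$$G^{(d)}\Phi-G_\alpha\Phi=c(\omega_1-e_\alpha)\mathcal Lh+\frac c2(\omega_2-\omega_1)g'h'.$$

The functions $\mathcal Lh$ and $g'h'$ are bounded and Lipschitz, so Lemma 11 gives

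$$
[G^{(d)}\Phi-G_\alpha\Phi]_n\le\delta c\|\mathcal Lh\|_2 . \tag{9}
$$

Similarly, Lemmas 9(b) and 11 give

$$
\big[\,n\,\mathrm E[(z(1)-z(0))^2\mid X(0)]-c\,e_\alpha\big]_n\le\delta c . \tag{10}
$$

**Step 3: finite-dimensional distributions.** For $\Phi$ as in (8), let

$$\Gamma=(I-G_\alpha)\Phi,\qquad V=G^{(d)}\Phi-G_\alpha\Phi,\qquad F=(I-G^{(d)})^{-1}\Gamma-\Phi .$$

Then $\|F\|_\infty\le\|\Gamma\|_\infty+\|\Phi\|_\infty$ and $(I-G^{(d)})F=V$. Hence

$$\|F\|_2^2+n\mathcal D(F)=\langle V,F\rangle,$$

and (5) yields $\limsup_d\|F\|_2\le[V]_n/2$.

Integrating $G_\alpha\Phi$ against $p(u)\,du$ gives $c\mathcal Lh$. Consequently $c\|\mathcal Lh\|_2\le\|G_\alpha\Phi\|_2\le\|\Gamma\|_2$, and (9) implies

$$
\limsup_d\big\|(I-G^{(d)})^{-1}\Gamma-(I-G_\alpha)^{-1}\Gamma\big\|_2\le\delta\|\Gamma\|_2 . \tag{11}
$$

These $\Gamma$ are dense and the resolvents are contractions, so (11) holds for all $\Gamma\in\mathbb H_\alpha$. By telescoping, it holds for the $j$-th powers of the resolvents with $j\delta$ in place of $\delta$.

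Fix $t>0$, and approximate $x\mapsto e^{t(1-1/x)}$ uniformly on $[0,1]$ by polynomials. Since the spectrum of $P$ lies in $[0,1]$, we also have $\|P^k-e^{tG^{(d)}}\|\to0$ when $k/n\to t$. For such $k$ we obtain

$$\limsup_d\|P^k\Gamma-e^{tG_\alpha}\Gamma\|_2\le\eta_t(\delta)\|\Gamma\|_2,\qquad\Gamma\in\mathbb H_\alpha .$$

Here the function $\eta_t$ depends only on $t$, and $\eta_t(\delta)\to0=\eta_t(0)$ as $\delta\to0$.

Multiplication by a bounded function of $z$ preserves $\mathbb H_\alpha$. By the Markov property, for $0=t_0<\dots<t_j$ and continuous functions $|h_i|\le1$,

$$\limsup_d\Big|\mathrm E\prod_{i=0}^jh_i(z([nt_i]))-\mathrm E\prod_{i=0}^jh_i(Z(c\Lambda_\alpha(t_i)))\Big|\le\sum_{i=1}^j\eta_{t_i-t_{i-1}}(\delta).$$

In case (i) the right side is 0. In case (ii), let $\alpha\to0$ and use Lemma 12.

**Step 4: tightness.** Call a sequence of processes $C$-tight if it is tight and all its limit points are continuous. Let

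$$Q_d(t)=\sum_{k<[nt]}\mathrm E[(z(k+1)-z(k))^2\mid X(k)].$$

By (10) and Proposition 13(b), for each horizon $\bar t$,

$$\limsup_d\mathrm E\sup_{t\le\bar t}\Big|Q_d(t)-\frac cn\sum_{k<[nt]}e_\alpha(X(k))\Big|\le6c\delta\sqrt{\bar t}.$$

The subtracted process increases by at most $(c/\alpha)(t-t'+1/n)$ on $[t',t]$. Since $\delta$ is zero or can be made arbitrarily small, $(Q_d)$ is $C$-tight.

Let $M$ and $\widehat M$ be as in Proposition 13, with $F=z$. The predictable quadratic variation of $M_{[nt]}$ has increments bounded by those of $Q_d$. Square-integrable martingales started at 0 are tight if their predictable quadratic variations are $C$-tight ([8], Theorem VI.4.13). By (6), the expected sum of the fourth powers of the jumps up to time $\bar t$ is $O(n\sigma^2/N)\to0$. Thus $M_{[nt]}$ is $C$-tight.

By time reversal, $\widehat M_{[nt]}$ is also $C$-tight on $[0,\bar t]$. The one-step conditional mean increment of $z$ is at most $\sigma$ in absolute value. Identity (20) now shows that $z([nt])$ is $C$-tight, which completes the proof of weak convergence.

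**Step 5: decorrelation.** Let $h$ be bounded, continuous and centered under $f$. The sequence $\langle h,P^kh\rangle$ is nonnegative and nonincreasing in $k$. Its limit at $k=[nt]$ tends to 0 as $t\to\infty$, because $Z$ is reversible and ergodic and $\Lambda(t)\to\infty$. Hence $\langle h,P^kh\rangle\to0$ whenever $k/n\to\infty$. The Cauchy-Schwarz inequality for the form $\langle\cdot,P^k\cdot\rangle$ gives the same conclusion for pairs of such functions.

**Step 6: failure of the Markov property.** Let $Y(t)=Z(c\Lambda(t))$. The transition laws of $Z$ have no atoms, so the events $\{Y(t+t')=Y(t)\}$ and $\{\Lambda(t+t')=\Lambda(t)\}$ agree almost surely. Since $Z$ is stationary, $Y(t)$ is independent of $\Lambda$. Moreover, $\Lambda$ inherits stationary increments from the $\Lambda_\alpha$.

If $Y$ were Markov, we would therefore have

$$\mathrm P(\Lambda(t+t')=0)=\mathrm P(\Lambda(t)=0)\,\mathrm P(\Lambda(t')=0).$$

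Then $S(0)$ would be exponential, and $\psi(\beta)=\beta/(1+\beta\bar\tau)$ would be bounded. This contradicts Lemma 12. □

### 7.4 Proof of Theorem 3 and Corollary 4

By Lemma 8(a) and the identity $\theta^2=\ell_*^{b+2-\rho}$, for all $\ell>0$,

$$
N\vee T\ge\frac{t_*}C\max\big\{(\ell/\ell_*)^{\rho-2},\,(\ell/\ell_*)^b\big\}. \tag{12}
$$

Together with (7), this proves the lower bound and part (i). If $\ell/\ell_*\to s$, then $\ell\to\infty$, $\sigma^2\Sigma\to0$, and

$$\frac TN\sim\frac{a_\infty\ell^{b+2-\rho}}{\phi(0)\theta^2}\to c .$$

Theorem 2 gives part (ii) and the upper bound.

For the corollary, let $C_h\ge0$ be the autocorrelation function of $h(Z)$. Lemma 12 gives $\mathrm ES(x)=\bar\tau+x$, so

$$\mathrm E\int_0^\infty C_h(c\Lambda(t))\,dt=\mathrm ES(0)+\mathrm E\int_{(0,\infty)}C_h(cx)\,dS(x)=\bar\tau+\frac{\tau_h}c .$$

Multiplying by $\lim T/t_*=s^b/\phi(0)$ gives (4), and differentiating gives $\hat s$. □

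### 7.5 Proof of Theorem 6

Let $P_i$ be the kernel with step size $2^{-i}\sigma$. The randomized kernel is

$$\bar P=(1-\kappa)P+\kappa\tilde P,\qquad\tilde P=\sum_{i\ge1}\frac{P_i}{i(i+1)} .$$

It is reversible and positive semidefinite. Denote the corresponding Dirichlet forms by $\mathcal D_i$, $\bar{\mathcal D}$ and $\tilde{\mathcal D}$.

By (6), Lemma 8(a) and $\rho<2$,

$$\mathcal D_i(z)\le C4^{-i}\sigma^2(2^{-i}\ell)^{-\rho}\le C/N,$$

uniformly in $i$. Likewise the fourth moment of an increment is at most $C\sigma^2/N$. For $h\in C_c^\infty$ and bounded $F$ it follows that

$$|\langle\kappa N(\tilde P-I)h,F\rangle|\le\kappa N\sqrt{\tilde{\mathcal D}(h)\tilde{\mathcal D}(F)}\le C\sqrt\kappa\,\sqrt{N\bar{\mathcal D}(F)} .$$

The contribution of $\kappa\tilde P$ to the function in (10) has $L^1$ norm $O(\kappa)$.

Lemmas 9 and 11(c) now give (9) and (10) for $\bar P$, with $n=N$, $\alpha=c=1$ and $\delta=0$. Steps 3 to 5 of Section 7.3 apply unchanged. □

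### 7.6 Proof of Theorem 7

**Lower bounds.** By Plancherel's theorem, $\mathrm Ee^{\Delta/2}$ is the integral of $e^{-\sigma^2x^2/2}$ against a fixed probability density, namely the squared modulus of the unitary Fourier transform of $\sqrt f$. Hence

$$\mathrm Ee^{\Delta/2}\le e^{-\bar\sigma^2/C},\qquad\bar\sigma=\sigma\wedge1 .$$

Take $h=\arctan$, so that $(h(z')-h(z))^2\le C\bar\sigma^2(1+\xi^2)$. We have $m(t)\le e^{t/2}$ and $\mathrm E[e^{\Delta/2}\mid\xi]\le1$. Lemma 8(a) and $\mathrm Ee^{A/2}\le1$ give $\mathrm Ee^{A/2}\le C\ell^{-\bar\rho}$. Therefore

$$\mathcal D(h)\le C\theta^{-\bar\rho}\bar\sigma^{2-\bar\rho}e^{-(d-b-1)\bar\sigma^2/C}\le C\theta^{-\bar\rho}d^{-1+\bar\rho/2}=\frac C{t_{\rm rand}} .$$

This bound is uniform in $\sigma$, so it holds for every random step size.

By Proposition 13(a), $\max_{k\le n}|h(z(k))-h(z(0))|\to0$ in probability if $n=o(t_{\rm rand})$. Since $z(0)$ has a fixed law, the component is frozen. The second term of $t_{\rm det}$ equals $t_{\rm rand}$ if $\rho\ge2$. If $\rho<2$, it is a lower bound by (12), whose proof also works under (L).

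**Upper bounds.** Let $n$ exceed the claimed time scale by a factor tending to infinity.

If $\rho\ge2$, let $\ell\to\infty$ so slowly that $\sigma^2d\to0$, $T/N\to0$ and $N\asymp d^\lambda\ell^{\rho-2}=o(n)$. Theorem 2(i) applies.

If $\rho<2$, let $\sigma\sqrt d\to0$ so slowly that $\ell\to\infty$ and

$$N\asymp t_{\rm rand}(\sigma\sqrt d)^{\rho-2}=o(n).$$

Theorem 6 with $\kappa=\sigma$ settles the random case. For this choice of $\sigma$,

$$T/N\asymp(\sigma\sqrt d)^{b+2-\rho}\,d^{(\lambda-1)(b-\rho)/2-1}.$$

Theorem 2(i) thus settles the deterministic case when $(\lambda-1)(b-\rho)\le2$. Otherwise $\rho<b$, so (H) holds, and Theorem 3 applies. □

## 8 Approximate Generator

We first locate the accepted moves.

**Lemma 8.** *Assume (L) or (H).*

*(a) We have $a(\ell)\le\mathrm Ee^{A/2}\le C\ell^{-\rho}$ for all $\ell>0$, and $a(\ell)\sim a_\infty\ell^{-\rho}$ as $\ell\to\infty$.*

*(b) We have $\lim_{\eta\to0}\limsup_{\ell\to\infty}\mathrm E[m(A);|A|\le\eta]/a(\ell)=0$.*

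*(c) The functions $\omega_1p$ and $\omega_2p$ are probability densities. As $\ell\to\infty$, they converge in $L^1(du)$ under (L). Under (H), the rescaled densities $\ell^b(\omega_ip)(\ell u)$ converge in $L^1(du)$.*

*Proof.* Let $\mathsf Q$ be the symmetric measure $(p(u)\wedge p(v))q_\ell(u-v)\,du\,dv$. It has mass $a$ and does not charge $\{A=0\}$. The first marginals of the probability measures $\mathsf Q/a$ and $2\cdot\mathbf 1_{A<0}\mathsf Q/a$ are $\omega_1p$ and $\omega_2p$.

Under (L), the density of $\ell^b\mathsf Q$ converges pointwise to $\phi(0)(p(u)\wedge p(v))$. It is dominated by $\phi(0)\sqrt{p(u)p(v)}$.

Under (H), substitute $(\ell u,\ell v)$ for $(u,v)$. The density of $\ell^\rho\mathsf Q$ becomes $(p_\ell(u)\wedge p_\ell(v))\phi(u-v)$. It converges almost everywhere and is dominated by $C\sqrt{p_\infty(u)p_\infty(v)}\,\phi(u-v)$. In these coordinates $A\to\log(p_\infty(v)/p_\infty(u))$. This limit is nonzero almost everywhere, because $p_\infty$ is homogeneous of nonzero degree and so has null level sets.

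All the limits follow by dominated convergence. The same dominating functions bound $\ell^\rho\mathrm Ee^{A/2}$ for $\ell\ge1$, and $\mathrm Ee^{A/2}\le1$ covers $\ell<1$. □

**Lemma 9.** *Assume (L) or (H), $\ell\to\infty$ and $\varepsilon\to0$. Let $h\in C_c^\infty$, and let $\varphi$ be bounded and vanish outside a set $D$ of finite Lebesgue measure. The following functions tend to $0$ in $L^1(\pi_d)$:*

*(a) $N(P-I)h-\tfrac12(\omega_1h''+\omega_2g'h')$;*

*(b) $N\,\mathrm E[(z(1)-z(0))^2\mid X(0)]-\omega_1$;*

*(c) $T(P-I)(\varphi h)-(J\varphi)h$.*

*Proof.* The coordinates of $\nabla\log\mu$ are independent and centered. Hence, for a fixed vector $x$,

$$\int|\mu(w+x)-\mu(w)|\,dw\le\int|x\cdot\nabla\mu|\le\sqrt{\mathcal I}\,|x| .$$

Averaging over the proposal increments, with and without the first coordinate, gives

$$
\mathrm E|e^B-1|+\mathrm E\big[(1+\xi^2)|e^{\Delta+B}-1|\big]\le C\varepsilon . \tag{13}
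$$

We also use the elementary inequality

$$
|m(t+t')-m(t)|\le m(t)|e^{t'}-1| . \tag{14}
$$

Part (b) follows from (13), (14) and independence.

The same inequalities bound the $L^1$ norm in (c) by

$$C\iint_{u\in D\text{ or }v\in D}\big(p(u)\wedge p(v)\big)\big\{1-Tq_\ell(u-v)+\varepsilon\big\}\,du\,dv .$$

The integral of $p(u)\wedge p(v)$ over this region is at most $2|D|$, and $Tq_\ell\uparrow1$. This proves (c).

For (a), write $\partial h=h(z')-h(z)$. For real $t$, define $\Xi$ by

$$m(t+\Delta)=m(t)+m_-(t)(e^\Delta-1)+\Xi .$$

Then $\Xi=0$ unless $|t|\le|\Delta|$, and $|\Xi|\le2m(t)|e^\Delta-1|$.

We have $f(z)(e^\Delta-1)=f(z+\sigma\xi)-f(z)$ and $f'\in L^1(dz)$. It follows that

$$
\mathrm E\Big[|\xi|\,\Big|\frac{e^\Delta-1}\sigma-\xi g'(z)\Big|\Big]\to0 . \tag{15}
$$

Using Taylor's formula, (15) and $|\partial h|\le C\sigma|\xi|$, we obtain in $L^1(f)$

$$\sigma^{-2}\mathrm E[\partial h\mid z]\to\tfrac12h'',\qquad\sigma^{-2}\mathrm E[\partial h\,(e^\Delta-1)\mid z]\to g'h'.$$

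Since $\Delta\to0$ in probability, (15) also gives, for each $\eta>0$,

$$\mathrm E|\partial h\,\Xi|\le\sigma^2m(t)\{C\mathbf 1_{|t|\le\eta}+o(1)\},$$

where the $o(1)$ is uniform in $t$.

Now put $t=A+B$. By (13) and (14), $\mathrm E|m(A+B)-m(A)|=o(a)$. The $L^1$ norm in (a) is therefore at most

$$o(1)+\frac Ca\Big\{\mathrm E|m_-(A+B)-m_-(A)|+\mathrm E[m(A+B);|A+B|\le\eta]\Big\}.$$

On $\{|A|>|B|\}$, the first integrand is at most $m(A)|e^B-1|$. Elsewhere it is at most $m(A)+m(A+B)$. The events $\{|A|\le|B|\}$ and $\{|A+B|\le\eta\}$ both lie in $\{|A|\le2\eta\}\cup\{|B|>\eta\}$.

Since $B$ is independent of $A$ and tends to 0 in probability, the expression in braces is at most $C\,\mathrm E[m(A);|A|\le2\eta]+o(a)$. Lemma 8(b) completes the proof. □

## 9 Averaging over the Narrow Components

We must replace $\omega_1$ and $\omega_2$ by $e_\alpha$. To do so we join the corresponding densities by a chain of intermediate densities, in the spirit of the path method of Diaconis and Stroock [4]. The cost of a link between probability densities $\gamma$ and $\gamma'$ on $\mathbf R^b$ is

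$$\mathcal R_\ell(\gamma,\gamma')=\iint\frac{\gamma(u)^2\gamma'(v)^2}{(p(u)\wedge p(v))\,q_\ell(u-v)}\,du\,dv .$$

**Lemma 10.** *Let $\chi(z)$ be bounded and Lipschitz. There is a function $\chi_\sigma(w)$ with $\|\chi_\sigma-\chi\|_1\le C_\chi\varepsilon$ such that, for all $\gamma,\gamma'$ with finite cost and all bounded $F$,*

$$\Big|\iint(\gamma-\gamma')(u)\,\chi_\sigma(w)F(u,w)\,\mu(w)\,du\,dw\Big|\le\|\chi\|_2\sqrt{2\,\mathcal R_\ell(\gamma,\gamma')\,\mathcal D(F)} .$$

*Proof.* Let $\mathsf M(dw,dw')$ be the symmetric measure whose density is $\mu(w)\wedge\mu(w')$ times the proposal density from $w$ to $w'$. Put $\bar\chi=(\chi(z)+\chi(z'))/2$, and let $\chi_\sigma\mu$ be the first marginal of $\bar\chi\,\mathsf M$. The bound on $\|\chi_\sigma-\chi\|_1$ follows from (13) and the Lipschitz property.

By the symmetry of $\bar\chi\,\mathsf M$, the integral to be bounded equals

$$\iint\gamma(u)\gamma'(v)\int\bar\chi\,\{F(u,w)-F(v,w')\}\,d\mathsf M\,du\,dv .$$

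We have $\int\bar\chi^2\,d\mathsf M\le\|\chi\|_2^2$. A product of minima is at most the minimum of the products, so

$$\iint\!\!\int\{F(u,w)-F(v,w')\}^2\,d\mathsf M\,\big(p(u)\wedge p(v)\big)q_\ell(u-v)\,du\,dv\le2\mathcal D(F).$$

The Cauchy-Schwarz inequality gives the result. □

**Lemma 11.** *Assume (L) or (H), $\ell\to\infty$ and $\varepsilon\to0$. Let $\omega\in\{\omega_1,\omega_2\}$, and let $\chi(z)$ be bounded and Lipschitz.*

*(a) Under (H), $[(\omega_1-\omega_2)\chi]_T=0$. Moreover, for $0<\alpha\le1$,*

$$[(\omega-e_\alpha)\chi]_T\le\delta(\alpha)\|\chi\|_2,\qquad\delta(\alpha)=C\alpha^{(b-\rho)/(2\rho)},$$

*where $C$ depends only on $p$.*

*(b) If $T/N\to0$, then $[(\omega-1)\chi]_N=0$.*

*(c) In the setting of Theorem 6, $[(\omega-1)\chi]_N=0$ when $\bar{\mathcal D}$ replaces $\mathcal D$ in (5).*

*Proof.* We have

$$\langle(\omega-e_\alpha)\chi,F\rangle=\iint(\omega p-e_\alpha p)\,\chi F\mu\,du\,dw .$$

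Changing either density by $\eta$ in $L^1(du)$, and replacing $\chi$ by $\chi_\sigma$, changes this by at most $C_\chi(\eta+\varepsilon)\|F\|_\infty$. The first term of (5) absorbs such errors.

Assume (H), and fix a closed ball $K\subset O$. By local uniform convergence, and the continuity and positivity of $p$, there is $C_0\ge1\vee\sup p$ such that

$$
C_0^{-1}R^{-b-\rho}\le p\le C_0R^{-b-\rho}\quad\text{on }RK,\qquad R\ge1. \tag{16}
$$

Let $\gamma_R$ be the uniform density on $RK$. We use three kinds of links.

*First link.* By Lemma 8(c), for large $d$ the density $\omega p$ is within $\eta$ of $\gamma(u)=\ell^{-b}\tilde\gamma(u/\ell)$. Here $\tilde\gamma$ is a fixed bounded probability density with compact support in $O$. Rescaling gives

$$
\mathcal R_\ell(\gamma,\gamma_\ell)\le C_\eta\ell^\rho=o(T). \tag{17}
$$

Using this for both $\omega_1$ and $\omega_2$ proves the first claim of (a).

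*Middle links.* Let $1\le R\le R'\le2R$ and $R'\le\ell'$. On $RK\times R'K$ we have $q_{\ell'}(u-v)\ge(\ell')^{-b}/C$. By (16),

$$
\mathcal R_{\ell'}(\gamma_R,\gamma_{R'})\le C(\ell')^bR^{\rho-b}. \tag{18}
$$

*Last link.* Define $R_\alpha\ge1$ by $C_0R_\alpha^{-b-\rho}=p^*(\alpha)$. By (16), $R_\alpha K\subset\Omega_\alpha$, and so

$$
\alpha\ge R_\alpha^{-\rho}/C . \tag{19}
$$

Also $p(u)\wedge p(v)\ge C_0^{-2}p(u)$ for $u\in\Omega_\alpha$ and $v\in R_\alpha K$.

Let $\gamma'$ be $e_\alpha p$ conditioned on a ball, chosen so large that $\gamma'$ is within $\eta$ of $e_\alpha p$ and $\gamma'\le2e_\alpha p$. For large $d$ we have $q_\ell(u-v)\ge1/(2T)$ on the supports involved. Hence

$$\mathcal R_\ell(\gamma',\gamma_{R_\alpha})\le\frac{CT}{\alpha R_\alpha^b}\le CTR_\alpha^{\rho-b},$$

with $C$ independent of $\eta$ and $\alpha$.

Apply Lemma 10 along the chain

$$\gamma',\ \gamma_{R_\alpha},\ \gamma_{2R_\alpha},\ \gamma_{4R_\alpha},\ \dots,\ \gamma_\ell,\ \gamma,$$

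where the last ratio of radii may be smaller than 2. The integrals telescope, since all links use the same $\chi_\sigma$. As $\rho<b$, the square roots of the costs sum to at most

$$\sqrt T\,\big(CR_\alpha^{(\rho-b)/2}+o(1)\big).$$

Together with (19), this proves (a).

Under (H), part (b) follows from (a) with $\alpha=1$. Under (L), Lemma 8(c) lets us approximate $\omega p$ and $p$ by fixed bounded densities with compact support. A single link joins them, at cost at most $C_\eta T=o(N)$.

For (c) we may assume $\kappa\le1/2$. With $\mathcal D_0=\mathcal D$, we then have

$$\mathcal D\le2\bar{\mathcal D},\qquad\mathcal D_i\le(i+1)^2\bar{\mathcal D}/\kappa\quad(i\ge0).$$

Under (L), the first inequality and (b) suffice.

Under (H), take $\alpha=1$, put $\ell_i=2^{-i}\ell$, and choose $j$ with $1\le\ell_j<2$. Join $\gamma$ to $\gamma_{\ell_0}$ using $P_0=P$. Join $\gamma_{\ell_i}$ to $\gamma_{\ell_{i+1}}$ using $P_i$, for $i<j$. Join $\gamma_{\ell_j}$ to $\gamma'$ using $P_j$.

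A link using $P_i$ costs at most $C_\eta\ell_i^\rho$. This follows from (17) and (18), and from compactness of the supports for the final link. Replacing $\chi$ by $\chi_{2^{-i}\sigma}$ in such a link creates an error of at most $C_\chi2^{-i}\varepsilon\|F\|_\infty$, and these errors sum to $O(\varepsilon)\|F\|_\infty$. The bounds from Lemma 10 sum to at most

$$C_\eta\|\chi\|_2\sum_{i\ge0}(i+1)2^{-i\rho/2}\sqrt{\ell^\rho\,\bar{\mathcal D}(F)/\kappa}.$$

The series converges, and $\ell^\rho/\kappa\asymp N\sigma^2/\kappa=o(N)$. This proves (c). □

## 10 The Limiting Clock

The computation below rests on the triangular structure that Liu [12] used to diagonalize the independence sampler.

**Lemma 12.** *Under (H), $\bar\tau<\infty$ and $\psi$ is unbounded. The process $S$ of Section 4 exists, is strictly increasing, and satisfies $S(0)>0$ and $\mathrm ES(x)=\bar\tau+x$. As $\alpha\to0$, the finite-dimensional distributions of $\Lambda_\alpha$ converge to those of $\Lambda$.*

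*Proof.* By (19) and the definition of $R_\alpha$,

$$r(\alpha)\ge\frac\alpha{p^*(\alpha)}\ge\frac{R_\alpha^b}C\ge\frac{\alpha^{-b/\rho}}C .$$

Since $b>\rho$, it follows that $\bar\tau<\infty$.

For $\alpha<1$, let $S_\alpha(x)=\inf\{t:\Lambda_\alpha(t)>x\}$. Then $S_\alpha(0)$ is the hitting time of $*$. It is finite, because the rate of jumping to $*$ is at least $\alpha/\sup p$. By the strong Markov property, $S_\alpha-S_\alpha(0)$ is a subordinator independent of $S_\alpha(0)$. Let $\psi_\alpha$ be its Laplace exponent.

Take expectations in

$$\int_0^\infty e^{-\beta t}\,d\Lambda_\alpha(t)=\int_0^\infty e^{-\beta S_\alpha(x)}\,dx,$$

first starting from $*$ and then from stationarity. This gives

$$\frac1{\psi_\alpha(\beta)}=\big((\beta-J)^{-1}e_\alpha\big)(*),\qquad\mathrm Ee^{-\beta S_\alpha(0)}=\frac{\psi_\alpha(\beta)}\beta .$$

To compute the resolvent, use the variable $y$ defined by $p(u)=p^*(y)$. It is uniform on $(0,1)$ under $p$. On functions of $y$,

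$$J\varphi(y)=\int_0^1\frac{\varphi(y')-\varphi(y)}{p^*(y\vee y')}\,dy',\qquad r(y)=\frac y{p^*(y)}+\int_y^1\frac{dy'}{p^*(y')} .$$

For bounded $\zeta$ vanishing on $(0,\alpha]$, put

$$\Theta\zeta(y)=\int_y^1\frac{\zeta(t)}t\,dt-\zeta(y).$$

This function is constant on $(0,\alpha]$, and $\int_0^y\Theta\zeta=y\int_y^1\zeta(t)\,dt/t$. By Fubini's theorem,

$$
\begin{aligned}
\int_0^1\frac{\Theta\zeta(y')}{p^*(y\vee y')}\,dy'
&=\int_y^1\frac{\zeta(t)}t\Big\{\frac y{p^*(y)}+\int_y^t\frac{dy'}{p^*(y')}-\frac t{p^*(t)}\Big\}dt\\
&=\int_y^1\frac{\zeta(t)}t\{r(y)-r(t)\}\,dt .
\end{aligned}
$$

Subtracting $r(y)\Theta\zeta(y)$ gives $J\Theta\zeta=-\Theta(r\zeta)$.

Now $e_\alpha=1+\Theta\zeta_0$ with $\zeta_0(t)=\mathbf 1_{t>\alpha}/t$. Therefore

$$(\beta-J)^{-1}e_\alpha=\frac1\beta+\Theta\Big(\frac{\zeta_0}{\beta+r}\Big),\qquad\frac1{\psi_\alpha(\beta)}=\frac1\beta+\int_\alpha^1\frac{dy}{y^2(\beta+r(y))}.$$

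Thus $\psi_\alpha\to\psi$. Moreover, $\beta/\psi(\beta)=1+\beta\bar\tau+o(\beta)$ as $\beta\to0$. By the continuity theorem for Laplace transforms, $S$ exists and the finite-dimensional distributions of $S_\alpha$ converge to those of $S$. The same expansion gives the stated mean.

As $\beta\to\infty$, dominated convergence in (3) gives $\psi(\beta)\to\infty$, so $S$ is strictly increasing. Monotone convergence gives $\beta/\psi(\beta)\to\infty$, so $S(0)>0$ almost surely.

Finally, along any sequence $\alpha\to0$, Skorokhod's representation lets us assume that $S_\alpha(x)\to S(x)$ almost surely for all rational $x$. We have $S(x)<t$ for $x<\Lambda(t)$, and $S(x)>t$ for $x>\Lambda(t)$. It follows that $\Lambda_\alpha(t)\to\Lambda(t)$ for every $t$. □

## 11 Discussion

Under our tail conditions, the unbounded speed measure found in [1] signals that the step should grow by an order of magnitude. Either the wide components or the waiting time $T$ eventually stops this growth. When $T$ does, the optimally tuned component alternates long pauses with bursts of motion, and the expected squared jump no longer measures its efficiency. Occasional short steps let the narrow components reach their tails gradually, which removes the pauses.

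All results concern a stationary chain and a component of unit width. Theorem 1 holds for every target (1), but only for deterministic step sizes, and Theorem 7 shows that this restriction is necessary. The other theorems assume (L) or (H), which excludes borderline tails such as a product of Cauchy densities. The limit theorems require $\sigma^2\Sigma\to0$, so when the wide components limit the step we obtain the optimal order but no optimal constant. Corollary 4 concerns the limiting process, and we do not claim that asymptotic variances at finite $d$ converge.

## Appendix

The following estimates are standard. They use the forward-backward decomposition of Lyons and Zheng [14], and part (b) is a variant of an inequality in [11].

Let $X$ be a stationary reversible chain, and let $F$ satisfy $\mathcal D(F)<\infty$. Write $F_k=F(X(k))$ and $H_k=\mathrm E[F_{k+1}-F_k\mid X(k)]$, and put

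$$M_k=\sum_{i<k}(F_{i+1}-F_i-H_i),\qquad\widehat M_k=\sum_{i<k}(F_i-F_{i+1}-H_{i+1}).$$

**Proposition 13.** *Let $n\ge1$ be an integer.*

*(a) Both $\max_{k\le n}|F_k-F_0|$ and $\max_{k\le n}|\sum_{i<k}H_i|$ have $L^2$ norm at most $6\sqrt{n\mathcal D(F)}$.*

*(b) Suppose that $V$ is bounded and $|\langle V,F\rangle|\le\eta\|F\|_\infty+\delta\sqrt{\mathcal D(F)}$ for all bounded $F$. Then*

$$\mathrm E\max_{k\le n}\Big|\sum_{i<k}V(X(i))\Big|\le n\eta+6\delta\sqrt n .$$

*Proof.* The process $M$ is a martingale. By reversibility, $(\widehat M_n-\widehat M_{n-k})_{k\le n}$ has the same law as $(M_k)_{k\le n}$. Direct computation gives

$$
2(F_k-F_0)=M_k-\widehat M_k-H_k+H_0,\qquad2\sum_{i<k}H_i=-M_k-\widehat M_k-H_k+H_0 . \tag{20}
$$

Put $x=\sqrt{2n\mathcal D(F)}$. By Doob's inequality, the maxima of $|M_k|$ and $|\widehat M_k|$ have $L^2$ norms at most $2x$ and $4x$. Since $\mathrm EH_k^2\le2\mathcal D(F)$, the maximum of $|H_k-H_0|$ has norm at most $2x$. As $4\sqrt2<6$, this proves (a).

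For (b), the Hahn-Banach theorem splits $\langle V,\cdot\rangle$ into two functionals, bounded by $\eta\|\cdot\|_\infty$ and $\delta\sqrt{\mathcal D(\cdot)}$ respectively. The second is continuous on $L^2$, so it is represented by some $V_2\in L^2$. Then $\|V-V_2\|_1\le\eta$, and $V-V_2$ contributes at most $n\eta$.

For $\beta>0$, let $F^\beta=(\beta+I-P)^{-1}V_2$. Then

$$\beta\|F^\beta\|_2^2+\mathcal D(F^\beta)=\langle V_2,F^\beta\rangle\le\delta\sqrt{\mathcal D(F^\beta)} .$$

Hence $\mathcal D(F^\beta)\le\delta^2$, and $(I-P)F^\beta=V_2-\beta F^\beta\to V_2$ in $L^2$ as $\beta\to0$. Apply (a) to $F^\beta$ and pass to the limit. □
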